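# Sharp rates and a smoothness threshold for empirical dual optimisation under model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the empirical dual method for optimal stopping under divergence risk measures can converge. The reward is bounded, and the martingales are Itô integrals along a uniformly elliptic $d$-dimensional diffusion with bounded coefficients. Their integrands are periodic in space and bounded in a Sobolev space $\mathcal H^s_p$, $2\le p\le\infty$. Let $\kappa$ be the dimension of the Brownian graph. If $s>\kappa/2+(d+1-\kappa)/p$ and the class contains an identifiable, surely optimal martingale, then the worst-case convergence exponent of the method is
$$\min\Big\{1,\ \frac{s}{d+1},\ \frac{s-\kappa/2}{d+1-\kappa}\Big\}.$$
For $s<(d+1)/2$, the rate is polynomially slower than the one suggested by covering numbers. At and below the threshold, the method can fail for every sample size. The main lower bounds hold for one deterministic reward under average value at risk, with or without variance penalisation.

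**Keywords** Optimal stopping · Model uncertainty · Empirical dual optimisation · Lower bounds · Stochastic currents

**Mathematics Subject Classification (2020)** 60G40 · 60H05 · 62G20 · 91G60

## 1 Introduction

This paper concerns stopping problems of the form
$$V_0=\sup_{\tau}\sup_{Q\ll P}\big(E_Q[Y_\tau]-E[\Phi(dQ/dP)]\big),\tag{1.1}$$
where $\Phi$ is convex with conjugate $\Phi^*$. Belomestny and Krätschmer [6] extended the duality of Rogers [18] to
$$V_0=\inf_{x\in\mathbb R}\inf_{M}E\Big[\sup_t\big(\Phi^*(x+Y_t)-x-M_t\big)\Big],\tag{1.2}$$
where $M$ runs through the martingales starting at zero. Empirical dual optimisation selects $(x,M)$ from $n$ simulated paths. For standard stopping, Desai et al. [10] minimise the sample mean of the pathwise supremum, and Belomestny [3] adds a multiple of its sample standard deviation.

Belomestny, Hübner and Krätschmer [4] treat (1.1) with a variance penalty. For Itô integrands of $L^2$-smoothness $s>D/2$, where $D=d+1$, they state a general rate and a faster one under an identifiability condition. Both saturate as $s$ grows. We ask how far the rates can be improved, and how far the smoothness requirement can be lowered.

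We answer both questions for bounded rewards, uniformly elliptic diffusions with bounded coefficients, and spatially periodic integrands. Set
$$\kappa=\begin{cases}3/2,&d=1,\\2,&d\ge2,\end{cases}\qquad s_*=\frac\kappa2+\frac{D-\kappa}{p}.\tag{1.3}$$
The table lists the exponents $a$ of the rates $n^{-a}$ for variance penalisation.

| | Best case stated in [4] ($p=2$, $s>D/2$) | Exact worst case here ($2\le p\le\infty$, $s>s_*$) |
|---|---|---|
| In general | $\min\{\frac14,\frac{s}{2(s+D)}\}$ | $\min\{\frac12,\frac{s-\kappa/2}{D-\kappa}\}$ |
| Identifiable, surely optimal martingale | $\min\{\frac12,\frac{s}{s+D}\}$ | $\min\{1,\frac sD,\frac{s-\kappa/2}{D-\kappa}\}$ |

The worst case is taken over problems, bounded classes and minimisers. For $s\le s_*$, the empirical problem over a ball degenerates. Under average value at risk at level $\alpha$, the resulting upper bound can then be too large by the factor $1/(1-\alpha)$ for every $n$. Since $s_*=D/2$ when $p=2$, the requirement $s>D/2$ cannot even be weakened to $s\ge D/2$ in that case.

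Two mechanisms produce the lower bounds. First, a small smooth integrand fitted to the sample can make its Itô integral drift upwards along most simulated paths. The size of this drift depends on how many small cubes the graphs of the paths visit, which explains the appearance of $\kappa$. Second, under average value at risk, the optimiser can profit from the drift only by moving the variable $x$ in (1.2). That move is paid for on fresh paths.

The settings of the two columns differ. In [4], the classes are weighted Sobolev classes on $\mathbb R^d$, and the pathwise suprema are assumed to be uniformly bounded. That assumption excludes whole balls of integrands, and we do not make it. Our lower bounds concern empirical dual optimisation, not arbitrary algorithms. We do not consider time discretisation.

Let us relate the results to other work. Approximation of dual martingales by signatures and neural networks is studied in [1, 19], and rates for empirical variance minimisation are given in [5]. We know of no earlier matching bounds for the dual method over Sobolev balls.

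That exact empirical minimisation can be suboptimal on large classes goes back to Birgé and Massart [8]. For $s<D/2$, our rate is slower even than the entropy rate $n^{-s/D}$. Pathwise continuity of a single Itô integral in its integrand belongs to the theory of stochastic currents [13]. In particular, Flandoli et al. [14, Theorem 32] prove it for time-independent integrands when $s>1+d/p$. Critical scales set by hitting probabilities also occur for Brownian occupation measures [17] and in the estimation of diffusion coefficients [20].

Section 2 fixes the setting. Section 3 states the main results, and Sect. 4 gives further lower bounds. The proofs occupy Sects. 5–7. Standard tools are collected in the Appendix.

## 2 Setup

The time horizon is $[0,1]$. Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $S$ solve
$$dS_t=\mu(t,S_t)\,dt+\sigma(t,S_t)\,dW_t,\qquad S_0=s_0\in\mathbb R^d .$$
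The coefficients are bounded, Lipschitz in space and $1/2$-Hölder in time, and $\sigma\sigma^\top$ is uniformly elliptic. Put $X_t=(t,S_t\bmod\mathbb Z^d)\in\mathbb R\times\mathbb T^d$ and
$$M_t(\psi)=\int_0^t\psi(X_u)\cdot dW_u .$$
For $s>0$ and $2\le p<\infty$, let $\mathcal H^s_p$ be the Sobolev (Bessel potential) space of functions $\psi:\mathbb R\times\mathbb T^d\to\mathbb R^m$. For $p=\infty$, it denotes the Hölder–Zygmund space. The norm is written $\|\cdot\|$.

The function $\Phi:[0,\infty)\to[0,\infty]$ is lower semicontinuous, convex and superlinear. Either $1$ is an interior point of its domain, or $\Phi^*(z)=z$, which is standard stopping. Thus $\Phi^*$ is finite, convex and nondecreasing. The reward $Y$ is bounded, nonnegative, adapted and right-continuous. By [7], the inner supremum in (1.1) equals $\min_xE[\Phi^*(x+Y_\tau)-x]$.

For $x$ in a compact interval $K$, define
$$U_t(x)=\Phi^*(x+Y_t)-x,\qquad Z(x,\psi)=\sup_{t\le1}\big(U_t(x)-M_t(\psi)\big),$$
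$$G(x,\psi)=E[Z(x,\psi)]-V_0,\qquad \mathcal Q_\lambda(x,\psi)=E[Z(x,\psi)]+\lambda\operatorname{Var}[Z(x,\psi)].$$
The duality gap $G$ is nonnegative by optional stopping.

A superscript $(i)$ refers to the $i$th of $n\ge2$ independent paths. For $z\in\mathbb R^n$, let $\bar z$ be the sample mean and $v(z)$ the unbiased sample variance. Fix $\lambda\ge0$. We call a continuous criterion $F_n$ *admissible* if
$$\bar z\le F_n(z)\le\bar z+\lambda\big(v(z)+\sqrt{v(z)}\big).\tag{2.1}$$
This covers the criteria of [10] and [3], and the *variance penalisation* $\bar z+\lambda v(z)$ of [4]. Given a class $\Psi$, a *minimiser* $(x_n,\psi_n)$ minimises
$$\widehat{\mathcal Q}_n(x,\psi)=F_n\big(Z^{(1)}(x,\psi),\dots,Z^{(n)}(x,\psi)\big)$$
over $K\times\Psi$. For $s>s_*$, we show in Sect. 6.1 that $M(\psi)$ is defined for all $\psi\in\mathcal H^s_p$ outside a single null set, and that minimisers exist on closed balls.

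Our identifiability condition is the following.

**(I)** Some $(x^*,\psi^*)\in K\times\Psi$ satisfies $Z(x^*,\psi^*)=V_0$ a.s., and there is $C_I$ such that $E|Z(x,\psi)-V_0|\le C_I\,G(x,\psi)$ on $K\times\Psi$.

Suppose that the class contains a surely optimal martingale and that $E|Z|$ is bounded on it. Then (I) is equivalent to conditions (3.2)–(3.4) of [4].

## 3 Limits of dual empirical minimisation

For $s>s_*$, define
$$r_n=\begin{cases}n^{-s/D},&s\ge D/2,\\ n^{-(2s-3/2)},&s<D/2,\ d=1,\\ n^{-(s-1)}(\log n)^{s-3/2},&s<D/2,\ d=2,\\ n^{-(s-1)/(d-1)},&s<D/2,\ d\ge3.\end{cases}$$
Our basic example is average value at risk at a level $\alpha\in(0,1)$ with a deterministic reward:
$$\Phi^*(z)=\frac{z^+}{1-\alpha},\qquad Y_t=1_{\{t\ge1/2\}},\qquad K\supseteq[-1,0].\tag{3.1}$$
Here $V_0=1$, and the pair $(x^*,\psi^*)=(-1,0)$ is surely optimal.

**Theorem 3.1** *Consider (3.1). Let $s>s_*$, and let $\Psi$ be a closed ball of positive radius around $0$ in $\mathcal H^s_p$. Then (I) holds. For every $\delta\in(0,1)$, there is $c>0$ such that for all large $n$ and every admissible criterion,*
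$$P\big[\text{every minimiser satisfies }G(x_n,\psi_n)\ge c\,r_n\big]\ge1-\delta .$$

The next theorem gives the corresponding upper bounds for all problems of Sect. 2.

**Theorem 3.2** *Let $s>s_*$ with $s\ne D/2$, let $\Psi$ be bounded in $\mathcal H^s_p$, and let $\delta\in(0,1)$. There is $C$ such that for all $n\ge2$, with probability at least $1-\delta$, every minimiser has the following properties.*

1) *For variance penalisation,*
$$\mathcal Q_\lambda(x_n,\psi_n)-\inf_{K\times\Psi}\mathcal Q_\lambda\le C\max\{r_n,n^{-1/2}\}.$$

2) *If (I) holds and $s<D$, then for any admissible criterion,*
$$G(x_n,\psi_n)\le Cr_n,\qquad \mathcal Q_\lambda(x_n,\psi_n)-V_0\le Cr_n\sqrt{\log n}.$$

*The constant depends on $\Psi$ only through its norm bound and, in 2), through $C_I$.*

Thus the gap in (3.1) has exact order $r_n$ for $s_*<s<D$, $s\ne D/2$, including the logarithm when $d=2$. If $s=D/2>s_*$, we apply the theorem with a slightly smaller $s$. If $s\ge D$, we apply part 2) with a smoothness just below $D$. In these cases the upper bounds in the table hold up to a factor $n^\varepsilon$, for any $\varepsilon>0$.

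At and below the threshold, we use finite wavelet sums (see Sect. 5.1), whose integrals are defined pathwise.

**Theorem 3.3** *Let $0<s\le s_*$, and let $\Psi$ consist of the finite wavelet sums in an open ball around $0$ in $\mathcal H^s_p$. Fix any problem from Sect. 2, any $n$ and any admissible criterion. Almost surely, for every $\psi\in\Psi$, there are $\psi_l\in\Psi$ converging to $\psi$ in norm and uniformly such that*
$$Z^{(i)}(x,\psi_l)\to U_0(x)\qquad\text{for all }x\in K,\ i\le n .$$
*Hence $\inf\widehat{\mathcal Q}_n=\min_KU_0$, regardless of the reward after time $0$. In example (3.1), every minimising sequence $(x_l,\psi_l)$ satisfies*
$$\liminf_{l\to\infty}G(x_l,\psi_l)\ge\frac{\alpha}{1-\alpha}.$$

**Remark 3.4** For $s_*<s<D/2$, the slow rate is caused by exact minimisation. Replace $\Psi$ by a minimal $\varepsilon$-net in the uniform norm. By Theorems A.3 and A.4, variance penalisation over this net has excess $O_P(\varepsilon+n^{-1/2}\varepsilon^{1-D/(2s)})$ for $\varepsilon\ge n^{-s/D}$. The choice $\varepsilon=n^{-s/D}$ gives the rate $n^{-s/D}$, which is polynomially faster than $r_n$.

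## 4 Further lower bounds

The rate $r_n$ is not peculiar to average value at risk. The following result includes standard optimal stopping.

**Theorem 4.1** *Let $\Phi$ be as in Sect. 2 and $Y_t=1_{\{t\ge1/2\}}$. Suppose that a minimiser of $U_1$ over $\mathbb R$ lies in the interior of $K$. Let $s>s_*$, $s\neq D/2$, and $\delta\in(0,1)$. Then there are $c>0$ and a bounded convex class $\Psi\subset\mathcal H^s_p$ satisfying (I), both independent of $n$, with the following property. For all large $n$, variance penalisation has minimisers, and with probability at least $1-\delta$ all of them satisfy $G(x_n,\psi_n)\ge cr_n$.*

The next two examples locate the points of saturation and complete the table. We write $\mathbf e$ for the first unit vector of $\mathbb R^m$.

**Example 4.2** Without (I), the exponent $1/2$ cannot be improved. Take $Y=0$, and let $\Psi$ consist of two integrands equal to $\mathbf e$ and $-(1+n^{-1/2})\mathbf e$ on $[0,1]\times\mathbb T^d$. With $R^\pm=\sup_t(\pm W^1_t)$, the two values of $Z-U_0(x)$ are $R^-$ and $(1+n^{-1/2})R^+$. Their population objectives differ by a quantity of order $n^{-1/2}$.

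Multiplied by $\sqrt n$, the difference of the variance-penalised empirical objectives is asymptotically normal. The limiting variance is $\operatorname{Var}[f(R^+)-f(R^-)]$, where $f(r)=r+\lambda(r-E[R^+])^2$. It is positive because $(R^+,R^-)$ has a density. Hence the worse integrand is selected with probability bounded away from zero.

**Example 4.3** Under (I), the exponent $1$ cannot be improved for arbitrary minimisers. Take $\Phi^*(z)=z$ and $Y_t=1_{\{t<1/2\}}$. Let $\Psi=\{a\chi\mathbf e:0\le a\le1\}$, where $\chi=\chi(t)$ is smooth, supported in $(1/2,1)$ and satisfies $\int\chi^2dt=1$. Then $Z=\max\{1,aR\}$, where $R$ is distributed as the modulus of a standard normal variable. So (I) holds with $C_I=1$.

Choose $a_n$ with $P[a_nR>1]=\delta/n$. With probability at least $1-\delta$, the integrand $a_n\chi\mathbf e$ is a minimiser. Its gap is $E[(a_nR-1)^+]\sim\delta/(2n\log n)$.

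Our upper bounds cannot be derived from $L^1$ covering numbers alone. Indeed, [4, Theorem 3.1 and Corollary 3.2] need a further hypothesis, as the following variant of a standard Glivenko–Cantelli counterexample shows.

**Example 4.4** Take $\Phi^*(z)=e^z-1$, $Y_t=1_{\{t\ge1/2\}}$ and $K\ni-1$. Let $\zeta$ be $\mathcal F_{1/2}$-measurable and uniform on $[0,1]$. Let $A$ range over the unions of at most $j$ dyadic intervals of length $2^{-j}$, $j\ge1$, and put
$$M^A_t=\frac{P[\zeta\in A\,|\,\mathcal F_t]-|A|}{1-|A|}\in[-1,1].$$
Let $N$ be the process $W^1_t-W^1_{t\wedge1/2}$ stopped at $\pm1$, and let $R=\sup_t(-N_t)$. Consider the martingales $0$ and $\varepsilon M^A+\varepsilon^2N$.

For small fixed $\varepsilon$, the nonzero ones give $Z=U_1(x)-\varepsilon M^A_1+\varepsilon^2R$. This family is uniformly bounded. It is totally bounded in $L^1$ because $E|M_1^A|=2|A|$.

If $12\lambda\varepsilon<1$, then $\bar z+\lambda v(z)$ increases in each coordinate on the relevant range. The empirical minimum is therefore attained at $x=-1$ and any $A$ containing all the $\zeta^{(i)}$. It is at most $V_0-\varepsilon+\varepsilon^2+\lambda\varepsilon^4<V_0$. So for every $n$, every minimiser uses a nonzero martingale and has gap at least $\varepsilon^2E[R]$, although the zero martingale is surely optimal. The step that fails in [4, Sect. 6.3] is the comparison of the exact minimiser with the minimiser over a net.

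## 5 Proofs of Theorems 3.1 and 3.3

### 5.1 Preparations and notations

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $n$ or on the wavelet level $j$.

We use tensor Daubechies wavelets of regularity greater than $s$, periodised in space; see [15, Sects. 4.2 and 4.3]. The generating functions $w$ are supported in $[0,\Lambda]^D$, where $\Lambda$ is a power of two. The coarsest level $j_0$ satisfies $2^{j_0}\ge4\Lambda$ and includes the scaling functions.

A wavelet $w_\nu$ of level $j$ is $w(2^j\cdot-k)$ times a coordinate vector of $\mathbb R^m$. It vanishes outside an open cube $B_\nu$ of side $\Lambda2^{-j}$. The cubes of one level have bounded overlap. For $\psi=\sum\beta_\nu w_\nu$, let $\|\psi\|_j$ be $2^{j(s-D/p)}$ times the $\ell_p$-norm of the coefficients of level $j$. The Besov embeddings $B^s_{p,2}\subset\mathcal H^s_p\subset B^s_{p,\infty}$ give
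$$c\sup_j\|\psi\|_j\le\|\psi\|\le C\Big(\sum_j\|\psi\|_j^2\Big)^{1/2}.\tag{5.1}$$

Let $\mathcal I_j$ be the set of indices of level $j$ whose cubes meet $[0,1]\times\mathbb T^d$. Then $|\mathcal I_j|\le C2^{jD}$. Let $N_j$ be the number of $\nu\in\mathcal I_j$ for which $X$ visits $B_\nu$ during $[0,1]$. Put
$$\xi_\nu(t)=M_t(w_\nu),\qquad\xi_\nu=\xi_\nu(1),\qquad\xi^*_\nu=\sup_{t\le 1}|\xi_\nu(t)|.$$
For a finite sum $\psi$, possibly depending on the sample, $M^{(i)}_t(\psi)$ means $\sum\beta_\nu\xi^{(i)}_\nu(t)$.

Finally, define
$$g_j=\begin{cases}2^{-3j/2},&d=1,\\ j\,2^{-2j},&d=2,\\ 2^{-2j},&d\ge3,\end{cases}\qquad\Theta_j=2^{j(s-D/p)}g_j^{1/2-1/p}.$$
The number $g_j$ measures the time spent in a cube once it has been hit. We have
$$\Theta_j=2^{j(s-s_*)}\ \text{ if }d\ne2,\qquad\Theta_j=j^{1/2-1/p}\,2^{j(s-s_*)}\ \text{ if }d=2.\tag{5.2}$$

**Lemma 5.1** *Let $h=2^{-j}$.*

a) *$E[N_j]\le C/g_j$.*

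b) *If the cubes indexed by $\mathcal A\subseteq\mathcal I_j$ lie in a time interval of length $\ell$, then $E[(\sum_{\nu\in\mathcal A}\xi_\nu^{*2})^k]\le C_k\ell^k$ for all $k\in\mathbb N$.*

c) *If $B_\nu\subset[t_1,1]\times\mathbb T^d$ with $t_1>0$, then $E[\xi_\nu^2]\le Ch^D$ and $E[\xi_\nu^4]\le Cg_jh^D$, where $C$ depends on $t_1$.*

*Proof* Extend $S$ to $[0,2]$ by freezing the time argument of its coefficients. Let $\tau\le1$ be a stopping time and $0<u\le1$. By Theorem A.1, the density of $S_{\tau+u}\bmod\mathbb Z^d$ given $\mathcal F_\tau$ is at most $Cu^{-d/2}$. It is at least $cu^{-d/2}$ within distance $\sqrt u$ of $S_\tau$.

a) Enlarge $B_\nu$ by $h$ on every side to obtain $B_\nu^+$. After the entrance time into $B_\nu$, the conditional expected time spent in $B^+_\nu$ is at least $c\int_{h^2}^hh^du^{-d/2}du\ge cg_j$. Hence
$$cg_j\,P[B_\nu\text{ is visited}]\le E\Big[\int_0^21_{B_\nu^+}(X_t)\,dt\Big].$$
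Summing over $\nu$ and using bounded overlap gives the claim.

b) Put $A_t=(\sum_{\mathcal A}\sup_{u\le t}\xi_\nu(u)^2)^{1/2}$. Then
$$(A_1-A_\tau)^2\le\sum_{\nu\in\mathcal A}\sup_{u\ge\tau}|\xi_\nu(u)-\xi_\nu(\tau)|^2 .$$
Doob's inequality and bounded overlap give $E[A_1-A_\tau|\mathcal F_\tau]\le C\sqrt\ell$. Now apply Lemma A.2.

c) The process $A_t=\int_0^t1_{B_\nu}(X_u)du$ satisfies $E[A_1]\le Ch^D$ and
$$E[A_1-A_\tau|\mathcal F_\tau]\le\int_0^{\Lambda h}\min\{1,Ch^du^{-d/2}\}\,du\le Cg_j .$$
Lemma A.2 gives $E[A_1^2]\le Cg_jh^D$. The quadratic variation of $\xi_\nu(\cdot)$ is at most $CA_1$, so the Burkholder–Davis–Gundy inequality completes the proof. □

### 5.2 Fitting a drift to the sample

The next lemma underlies Theorems 3.1, 3.3 and 4.1. Its construction resembles a clipped version of the Hebbian storage rule for associative memories [16].

**Lemma 5.2** *Let $0<t_1<t_2\le1$ and $\eta>0$. There is $A\ge1$ with the following property. Whenever $2^{jD}\ge An$, there is a sample-dependent function $\phi=\sum_{\nu\in\mathcal I_j}\beta_\nu w_\nu$, involving only cubes in $[t_1,t_2]\times\mathbb T^d$, such that*
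$$\max_\nu|\beta_\nu|\le A(g_j+n2^{-jD})^{1/2},\qquad E\Big[\sum_\nu\beta_\nu^2\Big]\le An.\tag{5.3}$$
*Moreover, with $\Delta_i=\sup_t\big(1_{\{t\ge t_2\}}-M^{(i)}_t(\phi)\big)\ge0$, we have for all $i\le n$ that*
$$E[\Delta_i^2]\le\eta^2,\qquad E\Big[\sup_t|M_t^{(i)}(\phi)|^2\Big]\le A.\tag{5.4}$$

*Proof* Put $h=2^{-j}$. Constants may depend on $t_1$ and $t_2$. Since $2^{jD}\ge A$, we may assume that $h$ is small.

Fix one generating wavelet $w$ and the direction $\mathbf e$. Keep only the translations $k\in\Lambda\mathbb Z^D$ whose cubes lie in $[t_1,t_2]\times\mathbb T^d$. These cubes are disjoint. Up to boundaries, they tile between $c/h$ and $C/h$ slabs $(u_l,u_l+\Lambda h)\times\mathbb T^d$. All sums below run over these indices.

*Step 1: the energy of one path.* Let $\Xi_l$ and $\Xi^*_l$ be the sums of $\xi_\nu^2$ and $\xi_\nu^{*2}$ over slab $l$, and let $\Xi=\sum_l\Xi_l$. By Lemma 5.1 b), $E[\Xi_l^{*2}]\le Ch^2$.

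We have $|w|\ge c$ on some closed subcube of $(0,\Lambda)^D$. Its copies in slab $l$ have volume $ch^D$ and lie at times between $u_l+ch$ and $u_l+\Lambda h$. At least $ch^{-d/2}$ of them lie within spatial distance $c\sqrt h$ of $S_{u_l}$, where the conditional density is at least $ch^{-d/2}$. Itô's isometry therefore gives $E[\Xi_l|\mathcal F_{u_l}]\ge ch$.

The sum of these conditional expectations is at least some $c_0>0$. The martingale differences $\Xi_l-E[\Xi_l|\mathcal F_{u_l}]$ have total variance at most $Ch$. Consequently,
$$E\big[((c_0-\Xi)^+)^2\big]\le Ch,\qquad E\big[\max_l\Xi_l^{*2}\big]\le Ch .\tag{5.5}$$

*Step 2: the construction.* For $L\ge1$, let $H=L(g_j+nh^D)^{1/2}$, and let $T$ be the projection of $\mathbb R$ onto $[-H,H]$. Define
$$c_0\beta_\nu=T\Big(\sum_{k=1}^n\xi_\nu^{(k)}\Big).$$
The summands are independent and centred. So (5.3) holds once $A$ is large in terms of $L$ and $c_0$.

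Fix $i$ and drop the superscript $(i)$. Put $\Sigma_\nu=\sum_{k\ne i}\xi_\nu^{(k)}$ and $\gamma_\nu=T(\Sigma_\nu+\xi_\nu)-T(\Sigma_\nu)$. Then
$$c_0M_t(\phi)=\sum_\nu T(\Sigma_\nu)\xi_\nu(t)+\sum_\nu\gamma_\nu\xi_\nu(t)=:M'_t+M''_t .$$

*Step 3: the contribution of the other paths.* The $\Sigma_\nu$ are independent of path $i$. The martingales $\xi_\nu(\cdot)$ are orthogonal because the cubes are disjoint. By Doob's inequality and Lemma 5.1 c),
$$E\big[\sup_t|M_t'|^2\big]\le4\sum_\nu E[\Sigma_\nu^2]\,E[\xi_\nu^2]\le Cnh^D.\tag{5.6}$$

*Step 4: the contribution of path $i$.* We have $\gamma_\nu\xi_\nu\ge0$ and $|\gamma_\nu|\le|\xi_\nu|$. Slabs completed by time $t$ therefore contribute nonnegative amounts to $M''_t$, and
$$M''_t\ge-\max_l\Xi^*_l,\qquad|M''_t|\le\sum_l\Xi_l^*.$$
Moreover, $\gamma_\nu=\xi_\nu$ unless $\max\{|\xi_\nu|,|\Sigma_\nu|\}>H/2$. Let $\Xi'$ be the sum of $\xi_\nu^2$ over these exceptional indices. By independence and Lemma 5.1 c),
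$$E[\Xi']\le\frac4{H^2}\sum_\nu\big(E[\xi_\nu^4]+E[\xi_\nu^2]E[\Sigma_\nu^2]\big)\le\frac C{L^2}.\tag{5.7}$$

For $t\ge t_2$, we have $M''_t\ge(\Xi-\Xi')^+$. It follows that
$$c_0\Delta_i\le\sup_t|M'_t|+\max_l\Xi_l^*+(c_0-\Xi)^++\min\{c_0,\Xi'\}.$$
By (5.5)–(5.7), $E[\Delta_i^2]\le C(nh^D+h+L^{-2})$. Choosing first $L$ and then $A$ large proves the first bound in (5.4). The second follows from (5.6) and Lemma 5.1 b). □

For $s>s_*$, we use the lemma at a level $J=J_n\ge j_0$ defined as follows.

- If $s\ge D/2$, then $J$ is the smallest level with $2^{JD}\ge An$. Thus $2^{-Js}\asymp r_n$.
- If $s<D/2$, then $J$ is the smallest level with $g_J2^{JD}\ge n$.

In the second case, $g_J2^{JD}\asymp n$, so $2^{JD}\ge An$ for large $n$. Inserting the three formulas for $g_J$ gives
$$r_n\asymp2^{-Js}g_J^{-1/2}\asymp n^{-1/2}2^{J(D/2-s)}.\tag{5.8}$$
In both cases, (5.1) and (5.3) give
$$\max\{\|\phi\|,\|\phi\|_J\}\le C2^{Js}\max_\nu|\beta_\nu|\le C_1/r_n,\tag{5.9}$$
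where $C_1$ depends on $\eta$ but not on $n$.

### 5.3 Proof of Theorem 3.1

Write $x=-1+y$, $b=1/(1-\alpha)$ and $c_\alpha=\min\{1,b-1\}$. Then $U_1(x)=1+by^+-y\ge1+c_\alpha|y|$ and $U_0(x)\ge1-y$. Evaluating the supremum in $Z$ at $t=1$ and at $t=0$ gives
$$G(x,\psi)\ge U_1(x)-1\ge c_\alpha|y|,\qquad\widehat{\mathcal Q}_n(x,\psi)\ge U_0(x)\ge1-y.\tag{5.10}$$

We first check (I). Put $R=\sup_t(-M_t(\psi))\ge0$. Since $U_t(-1)=1$ for all $t$, we have $|Z(x,\psi)-1-R|\le C|y|$. Hence
$$E|Z-1|\le E[R]+C|y|\le G+2C|y|\le(1+2C/c_\alpha)G .$$

Now take $\phi$ from Lemma 5.2 at level $J$, with $[t_1,t_2]=[1/4,1/2]$. For $0<y\le1$,
$$Z^{(i)}(-1+y,by\phi)=1-y+by\Delta_i .$$
With probability at least $1-\delta$, we have $n^{-1}\sum_i\Delta_i^2\le\eta^2/\delta$. Choose $\eta$ small in terms of $\alpha$, $\lambda$ and $\delta$. On this event, (2.1) gives
$$\widehat{\mathcal Q}_n(-1+y,by\phi)\le1-y/2 .$$

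By (5.9), $by\phi\in\Psi$ for $y=cr_n$ with a small constant $c$. The second bound in (5.10) then forces every minimiser to satisfy $x_n+1\ge cr_n/2$. The first bound gives $G(x_n,\psi_n)\ge c_\alpha cr_n/2$. □

### 5.4 Proof of Theorem 3.3

Fix $l\in\mathbb N$. Apply Lemma 5.2 with $[t_1,t_2]=[1/(2l),1/l]$ and $\eta=2^{-l}$, obtaining a function $\phi_j$ at every large level $j$. The constants may now depend on $l$ and $n$.

For large $j$, we have $n2^{-jD}\le g_j$. The interpolation inequality $|\beta|_p\le|\beta|_\infty^{1-2/p}|\beta|_2^{2/p}$, together with (5.2), (5.3) and $s\le s_*$, gives
$$E[\|\phi_j\|_j^2]\le C\Theta_j^2\le Cj,\qquad\|\phi_j\|_\infty\le C\sqrt{g_j}.$$

Let $\phi^l$ be the convex combination of $\phi_{j_1},\dots,\phi_{j_2}$ with weights proportional to $1/j$. By (5.1),
$$E[\|\phi^l\|^2]\le C\Big(\sum_{j=j_1}^{j_2}\frac1j\Big)^{-1}.$$
Choose $j_1$ and then $j_2$ so large that $\|\phi^l\|_\infty\le2^{-l}$ and $E[\|\phi^l\|^2]\le4^{-l}$. By convexity, $\Delta_i^l=\sup_t(1_{\{t\ge1/l\}}-M_t^{(i)}(\phi^l))$ satisfies $E[(\Delta_i^l)^2]\le4^{-l}$. So almost surely, $\|\phi^l\|\to0$ and $\max_i\Delta^l_i\to0$.

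Work on this event and take any $\psi\in\Psi$. By boundedness and right-continuity at zero, there are $b\ge0$ and $\varepsilon_l\to0$ such that
$$U^{(i)}_t(x)-M^{(i)}_t(\psi)\le U_0(x)+\varepsilon_l+b1_{\{t\ge1/l\}}$$
for all $t$, $x\in K$ and $i\le n$. The functions $\psi_l=\psi+b\phi^l$ belong to $\Psi$ for large $l$, and
$$U_0(x)\le Z^{(i)}(x,\psi_l)\le U_0(x)+\varepsilon_l+b\Delta_i^l .$$
This proves the convergence. The formula for the infimum follows from (2.1).

In (3.1), we have $U_0(0)=0$ and $U_0(x)\ge c_\alpha|x|$. So every minimising sequence has $x_l\to0$. By (5.10), $G(x_l,\psi_l)\ge U_1(x_l)-1\to\alpha/(1-\alpha)$. □

## 6 Proof of Theorem 3.2

We separate the cubes that a sample is expected to visit from the others. The former are handled by chaining. For the latter, we use that the sample visits only a limited number of them.

### 6.1 Preparations and notations

Let $s>s_*$, and write $E_n$ for the sample mean. Put
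$$\bar N_j=\min\{2^{jD},n/g_j\},\qquad e_j=n^{-1/2}2^{-j(s-D/p)}\bar N_j^{1/2-1/p}.$$
Equivalently,
$$e_j=\min\big\{n^{-1/2}2^{j(D/2-s)},\ n^{-1/p}/\Theta_j\big\}.\tag{6.1}$$
Let $\bar r_n=\max\{r_n,n^{-1/2}\}$. Set $J'=J$ if $s<D/2$, and $J'=j_0$ if $s>D/2$. Then
$$e_j\le C\bar r_n2^{-c|j-J'|}.\tag{6.2}$$
For $s>D/2$, this follows from the first term in (6.1). For $s<D/2$, use the first term and (5.8) when $j\le J$, and the second term and (5.2) when $j\ge J$.

**Lemma 6.1** *Let $\zeta_\nu$, $\nu\in\mathcal I_j$, be random variables that vanish unless $B_\nu$ is visited. Suppose that $\sum_\nu E[\zeta_\nu^2]\le C$ and $(E[\zeta_\nu])^2\le E[\zeta_\nu^2]/n$. Then*
$$E\Big[\sup_{\|\psi\|_j\le1}\sum_{\nu\in\mathcal I_j}|\beta_\nu|\,|E_n\zeta_\nu|\Big]\le Ce_j .$$

*Proof* The vector $a=(E_n\zeta_\nu)_\nu$ satisfies $E[|a|_2^2]\le C/n$. By Lemma 5.1 a), the number $N$ of its nonzero entries satisfies $E[N]\le C\bar N_j$. By Hölder's inequality, the supremum is at most $2^{-j(s-D/p)}N^{1/2-1/p}|a|_2$. The Cauchy–Schwarz and Jensen inequalities finish the proof. □

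In the rest of Sect. 6.1 and in Sect. 6.2, we use only the bound $\sup_j\|\psi\|_j\le C$ for the coefficients indexed by the sets $\mathcal I_j$. We may therefore assume $2<p<\infty$:

- If $p=\infty$, the bound persists for a finite $p$ so large that still $s>s_*$.
- If $p=2$, it persists for $p$ slightly above $2$, with $s$ replaced by $s-D/2+D/p>D/2$.

Neither change affects $\bar r_n$.

Define
$$\Gamma=\sum_j2^{-j(s-D/p)}N_j^{1/2-1/p}\Big(\sum_{\nu\in\mathcal I_j}\xi_\nu^{*2}\Big)^{1/2},$$
and fix $q$ with $2<q<(1/2-1/p)^{-1}$. By Lemma 5.1 a), b) and Hölder's inequality, the $j$th term has $L^q$-norm at most $C/\Theta_j$. Thus $\Gamma\in L^q$ by (5.2), and
$$\sum_\nu|\beta_\nu|\xi_\nu^*\le\Gamma\sup_j\|\psi\|_j .\tag{6.3}$$

Almost surely, the series $\sum\beta_\nu\xi_\nu(t)$ therefore converges uniformly in $t$ and uniformly over bounded classes. It is a version of $M_t(\psi)$, because the wavelet series converges uniformly when $s>s_*\ge D/p$. We always use this version.

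In particular, $Z$ is continuous on bounded classes under coefficientwise convergence. Minimisers exist on bounded classes that are closed under this convergence, such as closed balls. All suprema below may be restricted to countable sets.

Let $\|\cdot\|_{\rm sg}$ be the sub-Gaussian Orlicz norm. The exponential martingale inequality shows that $\|Z\|_{\rm sg}$ is bounded on bounded classes, and that
$$\|Z(x,\psi)-Z(x',\psi')\|_{\rm sg}\le C\big(|x-x'|+\|\psi-\psi'\|_\infty\big).\tag{6.4}$$
Here the uniform norm is taken over $[0,1]\times\mathbb T^d$.

### 6.2 A uniform deviation bound

**Proposition 6.2** *Under the assumptions of Theorem 3.2, we have for $k=1,2$ that*
$$E\Big[\sup_{K\times\Psi}\big|(E_n-E)Z(x,\psi)^k\big|\Big]\le C\bar r_n .$$

*Proof* Call $\nu$ *frequent* if $B_\nu$ is visited with probability at least $1/n$, and *rare* otherwise. By Lemma 5.1 a), level $j$ has at most $C\bar N_j$ frequent indices. Let $\psi^\circ$ retain only the frequent coefficients of $\psi$.

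*Rare indices.* By (6.3), for $k=1,2$,
$$|Z(x,\psi)^k-Z(x,\psi^\circ)^k|\le C\sum_{\nu\text{ rare}}|\beta_\nu|(1+\Gamma)\xi_\nu^* .$$
Put $\zeta_\nu=(1+\Gamma)\xi_\nu^*$ for rare $\nu$, and $\zeta_\nu=0$ otherwise. These variables satisfy the assumptions of Lemma 6.1. The bound on second moments follows from $\Gamma\in L^q$ and Lemma 5.1 b). The bound on means follows from rarity and the Cauchy–Schwarz inequality.

So the supremum over $\psi$ of the sample mean of the right-hand side has expectation at most $C\sum_je_j\le C\bar r_n$. This also bounds the supremum of its expectation. It remains to treat $Z(x,\psi^\circ)$.

*Frequent indices.* Consider the unit ball of $\ell_p^N$. Round its coordinates towards zero to multiples of $\varepsilon$. The resulting integer vectors have $\ell_1$-norm at most $a=\lfloor\varepsilon^{-p}\rfloor$, so there are at most $\binom{2N+a}{a}$ of them. For $\varepsilon=uN^{-1/p}$, the metric entropy in the maximum norm is therefore at most
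$$CN\min\big\{u^{-p}\log(e+u^p),\ \log(e+u^{-p})\big\}.$$
Since $p>2$, the square root of this expression is integrable in $u\in(0,\infty)$. The entropy integral of the ball is thus at most $CN^{1/2-1/p}$. Hence the set of frequent coefficients at level $j$ has entropy integral at most $C\sqrt n\,e_j$.

We have $\|\psi^\circ-\psi'^\circ\|_\infty\le C\sum_j\max_\nu|\beta_\nu-\beta'_\nu|$, with the maximum over the frequent indices of level $j$. Choose weights $\omega_j$ proportional to $(1+|j-J'|)^{-2}$ with sum one. Cover level $j$ at radius $\omega_j\varepsilon$ and cover $K$ at radius $\varepsilon$. By (6.4) and (6.2), the entropy integral of $\{Z(x,\psi^\circ)\}$ in $\|\cdot\|_{\rm sg}$ is at most
$$C\Big(1+\sqrt n\sum_je_j/\omega_j\Big)\le C\sqrt n\,\bar r_n .$$
Theorem A.3 now gives the claim for $k=1,2$. □

### 6.3 Conclusion of the proof

For variance penalisation,
$$\widehat{\mathcal Q}_n=E_nZ+\frac{\lambda n}{n-1}\big(E_nZ^2-(E_nZ)^2\big).$$
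The excess of a minimiser is at most $2\sup|\widehat{\mathcal Q}_n-\mathcal Q_\lambda|$. So part 1) follows from Proposition 6.2 and Markov's inequality.

For part 2), let $\mathcal G=\{Z(x,\psi)-V_0:(x,\psi)\in K\times\Psi\}$. By (2.1) and comparison with $(x^*,\psi^*)$, the element $f\in\mathcal G$ belonging to a minimiser satisfies $E_nf\le0$. Hence
$$E|f|/C_I\le E[f]\le(E-E_n)f,\tag{6.5}$$
where $E$ integrates over a fresh path. If $s<D/2$, the bound on $G$ follows from Proposition 6.2.

Now let $D/2<s<D$ and put $\ell=D/s\in(1,2)$. By (6.4) and Theorem A.4, the class $\mathcal G$ has metric entropy at most $C\varepsilon^{-\ell}$ in $\|\cdot\|_{\rm sg}$. For $n^{-1/\ell}\le u\le C$, put
$$\mathcal G_u=\{f\in\mathcal G:E|f|\le u\},\qquad\vartheta=(nu^\ell)^{-1/2}\le1 .$$
We claim that
$$E\Big[\sup_{f\in\mathcal G_u}(E-E_n)f\Big]\le Cu\vartheta .\tag{6.6}$$

Choose nets in $\mathcal G_u$ of mesh $\varepsilon_l=2^lu$, $l\ge0$, and log-cardinality at most $C\varepsilon_l^{-\ell}$, ending with the net $\{0\}$. Let $\pi_l$ be the associated projections. By Theorem A.3, the remainders $f-\pi_0f$ contribute at most $Cn^{-1/2}u^{1-\ell/2}=Cu\vartheta$.

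A link $f'=\pi_lf-\pi_{l+1}f$ satisfies $E|f'|\le2u$ and $\|f'\|_{\rm sg}\le3\varepsilon_l$. Put $a=(\ell-1)/3$. For $0<\theta\le1/\varepsilon_l$, Hölder's inequality gives
$$\log E\big[e^{\theta(E[f']-f')}\big]\le\theta^2E\big[f'^2e^{\theta|f'|}\big]\le C\theta^2u^{1-a}\varepsilon_l^{1+a}.$$
The expected maximum of $(E-E_n)f'$ over the links of level $l$ is therefore at most
$$\frac{C\varepsilon_l^{-\ell}}{n\theta}+C\theta u^{1-a}\varepsilon_l^{1+a}.$$
For $\theta=\vartheta2^{-2al}/\varepsilon_l$, both terms are at most $Cu\vartheta2^{-al}$. Summing over $l$ proves (6.6).

By (6.5), (6.6) and Markov's inequality, the probability that some minimiser has $u/2<E|f|\le u$ is at most $C(nu^\ell)^{-1/2}$. Sum this over $u=2^kLn^{-1/\ell}$, $k\ge1$. With probability at least $1-CL^{-\ell/2}$, all minimisers then satisfy $G\le E|f|\le Lr_n$.

Finally, the sub-Gaussian bound gives $E[f^2]\le C\sqrt{\log n}\,E|f|+C/n$ on $\mathcal G$. Together with (I), this proves the bound on $\mathcal Q_\lambda$. □

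## 7 Proof of Theorem 4.1

Let $x^*$ be the given minimiser of $U_1$. Then $V_0=U_1(x^*)$, and $Z(x,0)=U_1(x)$ for all $x$.

*The class.* Fix a wavelet $\chi$ with cube in $[1/2,1]\times\mathbb T^d$. The variable $R=\sup_t(-M_t(\chi))$ has positive expectation. Put $a_j=2^{-js}$ if $s>D/2$, and $a_j=2^{-js}g_j^{-1/2}$ if $s<D/2$. Then $a_j\ge2^{-js}$ and $a_J\asymp r_n$.

For a constant $\varepsilon>0$ chosen below, let $\Psi$ consist of all functions $\theta\chi+\varphi$, where $\varphi$ is a wavelet series over cubes in $[1/4,1/2]\times\mathbb T^d$ and
$$\sum_j\|\varphi\|_j^2\le1,\qquad\varepsilon\sum_ja_j\|\varphi\|_j\le\theta\le1 .$$
This class is bounded, convex and closed under coefficientwise convergence. Hence minimisers exist.

Restricting the supremum in $Z$ to $t\ge1/2$ gives
$$Z(x,\theta\chi+\varphi)\ge U_1(x)-M_1(\varphi)+\theta R .\tag{7.1}$$
Therefore
$$G(x,\theta\chi+\varphi)\ge U_1(x)-V_0+\theta E[R].\tag{7.2}$$
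The density of $S_t\bmod\mathbb Z^d$ is bounded for $t\ge1/4$. So
$$E\big[\sup_t|M_t(\varphi)|\big]\le C\|\varphi\|_{L^2}\le C\sum_j2^{-js}\|\varphi\|_j\le C\theta/\varepsilon .$$
Since $|Z(x,\psi)-U_1(x)|\le\sup_t|M_t(\psi)|$, condition (I) follows from (7.2).

*A candidate with a small empirical value.* Monotonicity and local Lipschitz continuity of $\Phi^*$ provide $b\ge1$ such that for small $y>0$,
$$U_t(x^*+y)\le V_0-y+by1_{\{t\ge1/2\}} .$$
Take $\phi$ from Lemma 5.2 at level $J$, with $[t_1,t_2]=[1/4,1/2]$. Put $y=r_n/(bC_1)$ and $\psi=\varepsilon a_J\chi+by\phi$. By (5.9), $(x^*+y,\psi)\in K\times\Psi$ for large $n$. Moreover,
$$Z^{(i)}(x^*+y,\psi)\le V_0-y+by\Delta_i+\varepsilon a_JR^{(i)} .$$

Choose first $\eta$ and then $\varepsilon$ small, independently of $n$. By Markov's inequality, the sample mean of these values is at most $V_0-y/2$ with probability at least $1-\delta/3$. By (5.4), their sample variance has expectation $O(r_n^2)=o(y)$. Hence there is $c_1>0$ such that for large $n$,
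$$P\big[\min\widehat{\mathcal Q}_n\le V_0-c_1r_n\big]\ge1-2\delta/3 .\tag{7.3}$$

*Small values of $\theta$ cannot compete.* If $\theta\le\gamma r_n$, then $\|\varphi\|_j\le\min\{1,\gamma r_n/(\varepsilon a_j)\}$. Lemma 6.1, applied to the centred variables $\xi_\nu$, gives
$$E\Big[\sup_{\theta\le\gamma r_n}|E_nM_1(\varphi)|\Big]\le C\sum_je_j\min\Big\{1,\frac{\gamma r_n}{\varepsilon a_j}\Big\}.$$
Put $k=j-J$. By (6.1) and (6.2), the $j$th summand is at most
$$Cr_n2^{k(D/2-s)}\min\{1,\gamma2^{ks}\}\ \text{ if }s>D/2,\qquad Cr_n2^{-c|k|}\min\{1,\gamma2^{C|k|}\}\ \text{ if }s<D/2 .$$
By dominated convergence, the sum over $k\in\mathbb Z$, divided by $r_n$, tends to zero as $\gamma\to0$, uniformly in $n$.

Fix $\gamma$ small. By (7.1) and Markov's inequality, with probability at least $1-\delta/3$, all pairs with $\theta\le\gamma r_n$ satisfy $\widehat{\mathcal Q}_n>V_0-c_1r_n$. Combining this with (7.3), with probability at least $1-\delta$ every minimiser has $\theta>\gamma r_n$. The claim follows from (7.2). □

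## Appendix

The following Gaussian bounds are classical; see [9, Theorem 1.1].

**Theorem A.1** *Under the assumptions of Sect. 2, on any bounded time interval, the transition density $\pi$ of $S$ satisfies*
$$c\,u^{-d/2}e^{-C|y-x|^2/u}\le\pi(t,x;t+u,y)\le C\,u^{-d/2}e^{-c|y-x|^2/u}.$$

The next statement is Meyer's energy inequality.

**Lemma A.2** *Let $A$ be continuous, adapted and nondecreasing with $A_0=0$. If $E[A_1-A_\tau|\mathcal F_\tau]\le b$ for all stopping times $\tau\le1$, then $E[A_1^k]\le kb\,E[A_1^{k-1}]$ for all $k\in\mathbb N$.*

For $k\ge2$, it follows by taking optional projections in $A_1^k=k\int_0^1(A_1-A_t)\,d(A_t^{k-1})$.

The first bound below is Dudley's inequality. The second follows from [11, Theorem 5.5]; see also [2, Theorem 1]. The *entropy integral* of a class is $\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N(\varepsilon)$ is its covering number.

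**Theorem A.3** *Let $\mathcal G$ be a countable class of random variables with $\|f\|_{\rm sg}\le b$ for all $f\in\mathcal G$, and with entropy integral $\mathcal J$ in this norm. Then, with a universal constant $C$,*
$$E\Big[\sup_{\mathcal G}|(E_n-E)f|\Big]\le C\,\frac{b+\mathcal J}{\sqrt n},\qquad E\Big[\sup_{\mathcal G}|(E_n-E)f^2|\Big]\le C\Big(\frac{b(b+\mathcal J)}{\sqrt n}+\frac{\mathcal J^2}n\Big).$$

The last result goes back to Birman and Solomjak; see [12, Sect. 3.3].

**Theorem A.4** *If $s>D/p$, then every bounded subset of $\mathcal H^s_p$ satisfies $\log\mathcal N(\varepsilon)\le C\varepsilon^{-D/s}$ in the uniform norm on $[0,1]\times\mathbb T^d$.*

## References

1. Bayer, C., Pelizzari, L., Schoenmakers, J.: Primal and dual optimal stopping with signatures. arXiv:2312.03444
2. Bednorz, W.: Concentration via chaining method and its applications. arXiv:1405.0676
3. Belomestny, D.: Solving optimal stopping problems via empirical dual optimization. Ann. Appl. Probab. **23**, 1988–2019 (2013)
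4. Belomestny, D., Hübner, T., Krätschmer, V.: Solving optimal stopping problems under model uncertainty via empirical dual optimisation. Finance Stoch. **26**, 461–503 (2022)
5. Belomestny, D., Iosipoi, L., Paris, Q., Zhivotovskiy, N.: Empirical variance minimization with applications in variance reduction and optimal control. Bernoulli **28**, 1382–1407 (2022)
6. Belomestny, D., Krätschmer, V.: Optimal stopping under model uncertainty: randomized stopping times approach. Ann. Appl. Probab. **26**, 1260–1295 (2016); addendum, **27**, 1289–1293 (2017)
7. Ben-Tal, A., Teboulle, M.: An old-new concept of convex risk measures: the optimized certainty equivalent. Math. Finance **17**, 449–476 (2007)
8. Birgé, L., Massart, P.: Rates of convergence for minimum contrast estimators. Probab. Theory Relat. Fields **97**, 113–150 (1993)
9. Delarue, F., Menozzi, S.: Density estimates for a random noise propagating through a chain of differential equations. J. Funct. Anal. **259**, 1577–1630 (2010)
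10. Desai, V.V., Farias, V.F., Moallemi, C.C.: Pathwise optimization for optimal stopping problems. Manag. Sci. **58**, 2292–2308 (2012)
11. Dirksen, S.: Tail bounds via generic chaining. Electron. J. Probab. **20**, no. 53 (2015)
12. Edmunds, D.E., Triebel, H.: Function Spaces, Entropy Numbers, Differential Operators. Cambridge University Press (1996)
13. Flandoli, F., Gubinelli, M., Giaquinta, M., Tortorelli, V.M.: Stochastic currents. Stoch. Process. Appl. **115**, 1583–1601 (2005)
14. Flandoli, F., Gubinelli, M., Russo, F.: On the regularity of stochastic currents, fractional Brownian motion and applications to a turbulence model. arXiv:math/0703100
15. Giné, E., Nickl, R.: Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge University Press (2016)
16. Hopfield, J.J.: Neural networks and physical systems with emergent collective computational abilities. Proc. Natl. Acad. Sci. USA **79**, 2554–2558 (1982)
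17. Mariani, M., Trevisan, D.: Wasserstein asymptotics for Brownian motion on the flat torus and Brownian interlacements. arXiv:2307.10325
18. Rogers, L.C.G.: Monte Carlo valuation of American options. Math. Finance **12**, 271–286 (2002)
19. Ye, J., Wong, H.Y.: DeepMartingale: duality of the optimal stopping problem with expressivity and high-dimensional hedging. arXiv:2510.13868
20. Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. Preprint, arXiv:2612.43998
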